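\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{nicefrac}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\rsd}{\mathit{RSD}}
\newcommand{\sd}{\mathit{SD}}
\newcommand{\D}{\mathcal{D}}

\title{The Limits of Extending Random Dictatorship to Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random dictatorship cannot be extended to all weak preferences without losing efficiency or strategyproofness. We determine how far it can be extended, for $\sd$-efficiency, strong $\sd$-strategyproofness, and domains that contain the strict preferences and are symmetric in the alternatives. With $m\ge5$ alternatives and at least $4m^2$ agents, there are exactly three maximal domains. With $m\ge6$ alternatives and at least $m+7$ agents, there are exactly two maximal domains for anonymous extensions, and such an extension exists only if random serial dictatorship is one.
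\end{abstract}

\noindent\textbf{JEL Classification Codes:} C6, D7, D8

\section{Introduction}

By a theorem of \citet{Gib77}, a randomized voting rule for strict preferences over three or more alternatives can only be strategyproof and \emph{ex post} efficient if it lets a randomly drawn agent pick the outcome. The rule in which all agents have the same chance is known as \emph{random dictatorship ($\rd$)}. It is even efficient with respect to stochastic dominance ($\sd$). Its standard generalization to weak preferences, \emph{random serial dictatorship ($\rsd$)}, is not \citep{BM01}. \citet{BBS16} proved that, for at least four agents and four alternatives, every anonymous and neutral extension of $\rd$ to all weak preferences is inefficient or manipulable, even under a weak notion of strategyproofness. \citet{BBEG18} removed the assumption that the rule extends $\rd$ \citep[see also][]{BL25}. The strongest result in this line is due to \citet{Bra27}, who dispenses with anonymity and neutrality, needs only three indifference classes, and shows that an extendable random dictatorship can draw from at most three agents. A related impossibility for two indifference classes was obtained by \citet{BBPS21}.

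Yet not every tie is harmful. $\rd$ keeps its properties as long as all agents have a unique favorite \citep{BBS16}, and $\rsd$ is efficient when there are three alternatives \citep{ABBB18}. \citet{ERS22} give conditions on a profile under which all \emph{ex post} efficient lotteries are efficient \emph{ex ante}. This raises a question that seems not to have been considered: \emph{which ties can the agents be allowed to report if $\rd$ is to remain extendable?}

We answer this question for large electorates, for Gibbard's strong notion of strategyproofness, and for all domains that contain the strict preferences and are symmetric in the alternatives. For $m\ge5$ alternatives and $n\ge4m^2$ agents, there are exactly three maximal domains. The first is only slightly larger than the domain of unique favorites. The second consists of all preferences in which no tie has two alternatives above it. In particular, $\rd$ can be extended when agents tie arbitrarily many alternatives at the top and rank the others strictly, although the familiar example of the inefficiency of $\rsd$ is of this form. The third domain is less expected: it admits three-way ties at the top but not two-way ties.

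If the extension has to be anonymous, there are exactly two maximal domains when $m\ge6$ and $n\ge m+7$, and $\rsd$ is efficient on both. In this range, no anonymous rule therefore carries $\rd$ to any symmetric domain to which $\rsd$ does not. The negative parts of our theorems apply to domains with very few ties, such as those where each agent may tie only one pair of alternatives. In return, they use a stronger notion of strategyproofness than the impossibilities for the full domain.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ alternatives. Each agent $i$ reports a complete and transitive \emph{preference relation} $\pref_i$ on $A$, with strict part $\succ_i$ and indifference part $\sim_i$. We list indifference classes from best to worst, as in $\{a,b\},c,d$, and denote the top class of agent $i$ by $T_i$. A \emph{tie} is an indifference class with at least two elements, and a relation without ties is \emph{strict}. A list such as $a,b,c,\dots$ stands for any strict relation that begins in this way. A set $U\subseteq A$ is an \emph{upper contour set} of $\pref_i$ if $x\in U$ and $y\pref_i x$ imply $y\in U$.

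A \emph{symmetric domain} is a set $\D$ of preference relations that contains all strict relations and is closed under renaming the alternatives. Such a domain specifies which sequences of class sizes may be reported. A \emph{social decision scheme (SDS)} on $\D$ maps every profile $R\in\D^n$ to a lottery $f(R)$ over $A$. For a lottery $p$ and $X\subseteq A$, let $p(X)=\sum_{x\in X}p(x)$. An SDS is \emph{anonymous} if permuting the agents never changes its outcome.

When preferences are strict, $\rd$ assigns probability $\nicefrac1n$ to the favorite of each agent. A \emph{weighted random dictatorship} uses arbitrary fixed probabilities for the agents instead. An \emph{extension} of $\rd$ is an SDS that agrees with $\rd$ on all strict profiles. In a \emph{serial dictatorship}, the agents take turns in a fixed order, and each agent keeps only his best alternatives among those that are left. $\rsd$ draws the order uniformly at random and then draws uniformly from the alternatives that survive.

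\section{Efficiency and Strategyproofness}

Agent $i$ \emph{weakly $\sd$-prefers} a lottery $q$ to a lottery $p$ if $q(U)\ge p(U)$ for all upper contour sets $U$ of $\pref_i$. If this holds for all agents and one of the inequalities is strict, $q$ \emph{dominates} $p$. An SDS is \emph{$\sd$-efficient} if it never returns a dominated lottery. It is then also \emph{ex post efficient}, i.e., Pareto-dominated alternatives receive probability zero.

As in \citet{BM01}, \citet{BBS16}, and \citet{Bra27}, most inefficiencies below involve four alternatives. To \emph{exchange $c,d$ for $a,b$} means to lower the probabilities of $c$ and $d$ and to raise those of $a$ and $b$, all by the same small amount. An agent \emph{accepts} this exchange if $a\pref_i c$ and $b\pref_i d$, or if $a\pref_i d$ and $b\pref_i c$. If all agents accept it and one of them has strict preferences, every lottery with positive probability on both $c$ and $d$ is dominated. For instance, in the profile
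\begin{align*}
\pref_1\colon&\{a,c\},b,d&
\pref_2\colon&\{b,d\},a,c&
\pref_3\colon&a,d,b,c&
\pref_4\colon&b,c,a,d
\end{align*}
of \citet{BBS16}, $\rsd$ gives probability $\nicefrac1{12}$ to each of $c$ and $d$, although all agents accept the exchange.

\begin{lemma}\label{lem:eff}
Let $p$ be a lottery over Pareto-optimal alternatives that is dominated by $q$. Let $\delta=q-p$, let $Z^+$ and $Z^-$ be the sets on which $\delta$ is positive and negative, and let $Z=Z^+\cup Z^-$.
\begin{enumerate}
\item[(i)] Every agent ranks each element of $Z^-$ weakly below some element of $Z^+$, and each element of $Z^+$ weakly above some element of $Z^-$.
\item[(ii)] $Z^+$ and $Z^-$ have at least two elements each, and $Z^-$ contains no agent's unique favorite.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $\delta$ is nonnegative on every upper contour set and nonpositive on its complement. This gives (i) and the last part of (ii). If $Z^+$ or $Z^-$ were a singleton, then by (i) all agents would weakly prefer all of $Z^+$ to all of $Z^-$. As some agent is not indifferent on $Z$, an element of $Z^-$ would be Pareto-dominated.
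\end{proof}

An SDS is \emph{strongly $\sd$-strategyproof} if every agent always weakly $\sd$-prefers the outcome of reporting truthfully to the outcome of any other report in the domain. This property is preserved under mixtures with fixed probabilities. Serial dictatorships have it, and hence so does $\rsd$. We use the theorem of \citet{Gib77} in the following form: \emph{for at least three alternatives, every ex post efficient and strongly $\sd$-strategyproof SDS on the strict relations is a weighted random dictatorship.} If such an SDS is anonymous, it is $\rd$.

We call an extension of $\rd$ \emph{admissible} if it is $\sd$-efficient and strongly $\sd$-strategyproof. An agent \emph{lowers} $x$ if he switches to a strict relation that ranks above $x$ all other alternatives he weakly preferred to $x$ before. The first two parts of the next lemma adapt Gibbard's localizedness and non-perversity to weak preferences.

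\begin{lemma}\label{lem:sp}
Let $f$ be a strongly $\sd$-strategyproof extension of $\rd$ to a symmetric domain.
\begin{enumerate}
\item[(i)] If some agents switch to relations that have $U$ as an upper contour set, the probability of $U$ does not decrease. It stays the same if $U$ was also an upper contour set of their old relations.
\item[(ii)] If some agents lower $x$, the probability of $x$ does not increase.
\item[(iii)] The top class of every agent always has positive probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), the agents can switch one at a time, so (i) holds by definition. For (ii), fix the reports of all agents but one and let $v(X)$ be the largest probability of $X$ that this agent can obtain. Every report with upper contour set $X$ attains $v(X)$. Let $U\subseteq U'$ be the sets of alternatives he weakly prefers to $x$ before and after the switch, and let $p$ and $p'$ be the two outcomes. Let $r$ be the outcome of a strict report with upper contour sets $U\setminus\{x\}$, $U$, and $U'$. Then
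\[
p(x)\ge v(U)-v(U\setminus\{x\})=r(x)\ge v(U')-v(U'\setminus\{x\})=p'(x).
\]
For (iii), let all agents other than $i$ switch to strict relations that rank $T_i$ last, and let $i$ break his ties. By (i), the probability of $T_i$ does not increase, and it ends up being at least $\nicefrac1n$.
\end{proof}

\section{The Results}

Call a tie \emph{high} if at least two alternatives are strictly below it, and \emph{low} if at least two alternatives are strictly above it. A tie may be both or neither. Consider the following symmetric domains.
\begin{itemize}
\item $\D_1$ consists of all relations whose top class is not a high tie, i.e., has $1$, $m-1$, or $m$ elements.
\item $\D_2$ consists of all relations without low ties.
\item $\D_3$ consists of all relations in which the top class does not have exactly two elements, only the bottom class may have more than three elements, and every low tie is a bottom class with exactly two elements.
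\end{itemize}

\begin{theorem}\label{thm:main}
Let $n\ge4m^2$. Random dictatorship has an $\sd$-efficient and strongly $\sd$-strategyproof extension to a symmetric domain $\D$ if and only if $\D$ is contained in $\D_1$, $\D_2$, or $\D_3$. The ``if'' part holds for every $n$.
\end{theorem}

For $m\le4$, we have $\D_3\subseteq\D_1$. For $m\ge5$, none of the three domains contains another, as the class sizes $(1,1,m-2)$, $(2,1,\dots,1)$, and $(3,1,\dots,1,2)$ show.

For anonymous extensions, two subdomains of $\D_1$ take their place. Let $\mathcal U$ consist of all relations with a unique favorite together with complete indifference, and let $\mathcal V$ consist of all relations without high ties.

\begin{theorem}\label{thm:anon}
Let $m\ge6$ and $n\ge m+7$. For every symmetric domain $\D$, the following are equivalent.
\begin{enumerate}
\item[(i)] Random dictatorship has an anonymous, $\sd$-efficient, and strongly $\sd$-strategyproof extension to $\D$.
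\item[(ii)] $\D$ is contained in $\mathcal U$ or in $\mathcal V$.
\item[(iii)] $\rsd$ is $\sd$-efficient on $\D$.
\end{enumerate}
\end{theorem}

Clearly, (iii) implies (i). We first prove that the conditions on $\D$ in both theorems are sufficient, and then that they are necessary.

\subsection{Sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}, ``if'']
Define a linear order $\rhd$ on $A$ by letting $x\rhd y$ if the first agent who is not indifferent between $x$ and $y$ prefers $x$. If there is no such agent, a fixed order of $A$ decides. Let $x_i$ be the $\rhd$-first element of $T_i$. The \emph{priority rule} returns $p=\frac1n\sum_{i\in N}x_i$. Since $x_i$ is the outcome of the serial dictatorship with order $i,1,2,\dots,n$, this rule is an \emph{ex post} efficient and strongly $\sd$-strategyproof extension of $\rd$. In each of the following cases, we assume that the outcome is dominated and derive a contradiction, using the notation of Lemma~\ref{lem:eff}.

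\medskip\noindent\emph{The domain $\D_1$.}
Every $x_i$ is a unique favorite or one of the first two alternatives of $\rhd$. By Lemma~\ref{lem:eff}(ii), $Z^-$ consists of these two alternatives. The first agent who is not indifferent on $Z$ therefore weakly prefers all of $Z^-$ to all of $Z^+$. By Lemma~\ref{lem:eff}(i), he is indifferent on $Z$ after all.

\medskip\noindent\emph{The domain $\D_2$.}
Let $x$ be the $\rhd$-last element of $Z$. If $x\in Z^-$, then $x=x_i$ for some $i$, so $T_i\cap Z=\{x\}$ and $\delta(T_i)<0$. Hence $x\in Z^+$.

Two alternatives between which all agents are indifferent belong to the same top classes, so at most one of them is chosen. Since $|Z^-|\ge2$, there is thus a first agent $k$ who is not indifferent on $Z^-\cup\{x\}$. He weakly prefers all of $Z^-$ to $x$, and $y\succ_k x$ for some $y\in Z^-$. Lemma~\ref{lem:eff}(i) yields $z\in Z^+$ and $y'\in Z^-$ with
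\[
z\pref_k y\succ_k x\sim_k y'.
\]
These four alternatives are distinct, so $k$ has a low tie.

\medskip\noindent\emph{The domain $\D_3$.}
We may assume that $m\ge5$. Here we modify the rule. For every three-element set $C\subseteq A$, designate a \emph{default} in each pair of elements of $C$ so that every element is the default of exactly one pair. Call an agent \emph{flat} if at most one alternative lies above his bottom class, and let $k$ be the first agent who is not flat. The serial dictatorship for $x_i$ is changed in one case only. Suppose that $k$ has a unique favorite followed by a class $C$ of size three, and that exactly two elements of $C$ are left after agents $i,1,\dots,k$ have moved. Then $x_i$ is the default of this pair, unless the other element Pareto-dominates it, in which case $x_i$ is the other element.

The alternative $x_i$ is still Pareto-optimal, and no agent can manipulate it. Agent $i$ and the agents up to $k$ (all agents, if $k$ does not exist) obtain a best element of a set they cannot influence. The later agents cannot affect whether the special case applies, and they face a strategyproof rule either way. It remains to show efficiency.

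If all agents are flat, either all of them are completely indifferent or every $x_i$ is a unique favorite. So $k$ exists. Let $C$ be his lowest class that meets $Z$. By Lemma~\ref{lem:eff}(i), $C$ meets $Z^-$. Consider any $x_i\in C\cap Z^-$. It is nobody's unique favorite, so $|T_i|\ge3$ and the flat agents before $k$ leave $T_i$ unchanged. Hence $x_i$ is a best element of $T_i$ for $k$, and $T_i\cap Z\subseteq C$. Since $\delta(T_i)\ge0$, the class $C$ is a tie. Since $|T_i|\ge3$, it is not a bottom class of size two. Thus $C$ is not low. As $k$ is not flat, $C$ is not his bottom class, and so $|C|\le3$.

By Lemma~\ref{lem:eff}(ii), we can now write $C=\{b,c,d\}$, $Z^-=\{b,c\}$, and $Z^+=\{a,d\}$, where $a$ is the unique favorite of $k$. Let $b=x_i$ and $c=x_j$. Since $\delta(C)=-\delta(a)<0$, the inequalities $\delta(T_i)\ge0$ and $\delta(T_j)\ge0$ force $T_i\cap Z=\{b,d\}$ and $T_j\cap Z=\{c,d\}$. So the special case applies to both $i$ and $j$. As $d\succ_j b$ and $d\succ_i c$, neither $b$ nor $c$ Pareto-dominates $d$. Hence $d$ is the default of neither of its pairs, a contradiction.
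\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}, (ii) implies (iii)]
On $\mathcal U$, $\rsd$ only selects unique favorites unless all agents are completely indifferent, so it is efficient by Lemma~\ref{lem:eff}(ii).

Suppose that an outcome of $\rsd$ on $\mathcal V$ is dominated. Take $y\in Z^-$ and an order of the agents in which $y$ survives. If all agents were indifferent on $Z^+\cup\{y\}$, then by Lemma~\ref{lem:eff}(i), $y$ would Pareto-dominate an element of $Z^-$. So there is a first agent $k$ in this order who is not. All of $Z^+\cup\{y\}$ is still available at his turn, so $y$ is a best element of this set for him. Lemma~\ref{lem:eff}(i) now yields $z,z'\in Z^+$ and $y'\in Z^-$ with $z'\sim_k y\succ_k z\pref_k y'$. Hence $k$ has a high tie, a contradiction.
\end{proof}

\subsection{Breaking a Single Tie}

Let $f$ be an admissible extension to a symmetric domain $\D$. We examine which coalitions can influence how the tie of one agent is broken.

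Let $M$ and $J$ be disjoint sets of alternatives. A \emph{context} for $(M,J)$ fixes the reports of some agents, called \emph{passive}, each of whom is indifferent on $M$ and weakly prefers all of $M$ to all of $J$. The remaining agents, of whom there are at least two, are \emph{active}. A \emph{slot} $(i,H,X)$ consists of an active agent $i$, a relation $H\in\D$, and a set $X\subseteq M\cup J$ on which $H$ is indifferent. The following notions refer to profiles in which $i$ reports $H$ and the passive agents make their fixed reports.
\begin{itemize}
\item The slot is \emph{secure} if $X$ always has positive probability.
\item A set $S$ of active agents other than $i$ \emph{can push} $x\in X$ if $x$ has positive probability whenever all members of $S$ strictly prefer $x$ to all other elements of $X$. Supersets of $S$ can then push $x$ as well.
\item In a \emph{test profile}, all active agents other than $i$ have strict preferences and rank $X$ last.
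\end{itemize}
By Lemma~\ref{lem:sp}(iii), a slot is secure if $X$ is the top class of $H$.

\begin{lemma}\label{lem:push}
Fix a slot $(i,H,X)$ and partition the other active agents into $S$ and $S'$.
\begin{enumerate}
\item[(i)] Let $y\in X\cap M$ and $x\in X\setminus\{y\}$. If $x$ has positive probability in a test profile where all members of $S'$ rank $y$ first within $X$, then $S$ can push $x$.
\item[(ii)] If the slot is secure and $x,y\in X\cap M$ are distinct, then $S$ can push $x$ or $S'$ can push $y$.
\item[(iii)] If the slot is secure, then for any three alternatives in $X\cap M$ there is a single agent who can push each of them. If $f$ is anonymous, every active agent other than $i$ can do so.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the members of $S$ move $x$ and $y$ to the first and second place within $X$. Undoing this lowers $x$, so $x$ keeps positive probability. Next, let the members of $S'$ move $x$ to the last place. Before and after this step, $y$ Pareto-dominates all of $X\setminus\{x,y\}$, and $(A\setminus X)\cup\{y\}$ is an upper contour set of the moving agents. By Lemma~\ref{lem:sp}(i), the probability of $x$ does not change. The resulting profile can be reached by lowering $x$ from every profile in which the members of $S$ strictly prefer $x$ to the rest of $X$. The claim follows from Lemma~\ref{lem:sp}(ii).

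(ii) Take a test profile in which the order within $X$ begins with $x,y$ for $S$ and with $y,x$ for $S'$. The rest of $X$ is Pareto-dominated, so $x$ or $y$ has positive probability. Now apply (i).

(iii) Consider the test profiles in which the three alternatives come first within $X$ and all other alternatives have fixed positions. By Lemma~\ref{lem:sp}(i), $X$ has the same positive probability in all of them. By Pareto dominance, this probability goes to the three alternatives. Conditioning on $X$ yields an \emph{ex post} efficient and strongly $\sd$-strategyproof SDS for the other active agents on strict preferences over three alternatives. By Gibbard's theorem, it is a weighted random dictatorship, with equal weights if $f$ is anonymous. By (i), every agent with positive weight can push each of the three alternatives.
\end{proof}

The next lemma is the core of the necessity proofs.

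\begin{lemma}\label{lem:core}
Let $|M|=4$. There is no context for $(M,J)$ with at least seven active agents such that, for every labeling $a,b,c,d$ of $M$, the domain contains
\begin{enumerate}
\item[(i)] a relation $H^a_{cd}=H^a_{dc}$ with $a\pref b$ such that $(i,H^a_{cd},\{c,d\}\cup J)$ is a secure slot for every active agent $i$, and
\item[(ii)] a relation $I_{ab}$ with $a\pref b\succ c\sim d$ and $d\pref e$ for all $e\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose there is such a context, and abbreviate the slot in (i) by $(i,H^a_{cd})$. All agents mentioned below are active. A pair $S$ of agents other than $i$ \emph{blocks} $b$ at $(i,H^a_{bd})$ if the agents outside $S\cup\{i\}$ cannot push $b$ at this slot. In that case, $S$ can push $d$ by Lemma~\ref{lem:push}(ii). The following two claims hold for every labeling of $M$.

\medskip\noindent\emph{Claim 1. For all distinct agents $i,j,k$, the pair $\{j,k\}$ blocks $b$ at $(i,H^a_{bd})$ or the pair $\{i,k\}$ blocks $b$ at $(j,H^a_{bc})$.}

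Otherwise, the set $K$ of the remaining active agents can push $b$ at both slots. Let $K$ report $I_{ab}$ and let $k$ report $H^a_{cd}$. Let $i$ and $j$ report strict relations that rank $X=\{c,d\}\cup J$ last, where the order within $X$ begins with $d,c$ for $i$ and with $c,d$ for $j$. All of $J$ is Pareto-dominated and the slot of $k$ is secure, so $c$ or $d$ has positive probability. The situation is symmetric under swapping $c$ with $d$ and $i$ with $j$, so assume that $c$ has.

Let $i$ move $c$ to the last place. Then $d$ still Pareto-dominates all of $J$, and $(A\setminus X)\cup\{d\}$ remains an upper contour set of $i$. So the probability of $c$ is unchanged. Now let $i$ and $j$ switch so as to obtain the following profile.
\begin{align*}
i\colon&H^a_{bd}&
j\colon&a,c,d,b,\dots&
k\colon&H^a_{cd}&
K\colon&I_{ab}
\end{align*}
Undoing these switches lowers $c$, so $c$ still has positive probability. So does $b$, because $K$ can push it. But all agents accept exchanging $b,c$ for $a,d$, which contradicts efficiency.

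\medskip\noindent\emph{Claim 2. Let $S\cup\{i\}$ and $S'\cup\{j\}$ be disjoint triples such that $S$ blocks $b$ at $(i,H^a_{bd})$. Then $S'$ neither blocks $b$ at $(j,H^a_{bc})$ nor blocks $a$ at $(j,H^b_{ac})$.}

In either case, $S$ could push $d$ and $S'$ could push $c$. Consider the first or the second of the following profiles, respectively.
\begin{align*}
i\colon&H^a_{bd}& j\colon&H^a_{bc}& S\colon&a,d,b,c,\dots& \text{others}\colon&a,c,b,d,\dots\\
i\colon&H^a_{bd}& j\colon&H^b_{ac}& S\colon&a,d,b,c,\dots& \text{others}\colon&b,c,a,d,\dots
\end{align*}
Both $c$ and $d$ have positive probability, but all agents accept exchanging $c,d$ for $a,b$. This proves the claim.

\medskip
Fix $a$ and $b$. For $x\in\{c,d\}$, call a set of three agents an \emph{$x$-triple} if it has a member $i$ such that the other two block $b$ at $(i,H^a_{bx})$. By Claim~1, every triple is a $c$-triple or a $d$-triple. By Claim~2, a $c$-triple and a $d$-triple are never disjoint. Suppose that there is a $d$-triple. Every triple disjoint from a $d$-triple is again a $d$-triple. As there are at least seven agents, two triples that differ in one member are both disjoint from some third triple. Hence all triples are $d$-triples, and none is a $c$-triple. By Claim~1, \emph{every} pair then blocks $b$ at $(i,H^a_{bd})$, for \emph{every} agent $i$ outside the pair. In this case, let $\pi_a(b)=d$. Otherwise, the same conclusion holds with $c$ in place of $d$, and we let $\pi_a(b)=c$.

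For each $a\in M$, this defines a map $\pi_a$ from $M\setminus\{a\}$ to itself without fixed points. We cannot have both $\pi_a(b)=d$ and $\pi_a(d)=b$. Indeed, one pair would block $b$ at $(i,H^a_{bd})$, while a disjoint pair would block $d$ and could therefore push $b$. Thus $\pi_a$ is a cyclic permutation. Moreover, Claim~2 shows that $\pi_a(b)=d$ rules out $\pi_b(a)=c$, so $\pi_a(b)=\pi_b(a)$ for all distinct $a,b\in M$.

Label $M$ so that $\pi_a(b)=\pi_b(a)=c$. Since $\pi_a$ and $\pi_b$ are cyclic, $\pi_a(c)=\pi_b(c)=d$. But then $\pi_c(a)=\pi_c(b)=d$, although $\pi_c$ is a permutation.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:main}, ``only if'']
Suppose that $f$ is an admissible extension to a symmetric domain $\D$ that is contained in none of $\D_1$, $\D_2$, and $\D_3$. Then some relation in $\D$ has a low tie, and some top class is a high tie. Let $t$ be the smallest size of such a top class, so that $2\le t\le m-2$. Fix disjoint sets $M$ and $J$ with $|M|=4$ and $|J|=t-2$. For $a\in M$ and $x\in(M\cup J)\setminus\{a\}$, choose a relation $G^a_x\in\D$ that has top class
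\[
T^a_x=(M\cup J)\setminus\{a,x\}
\]
and has $a$ in its second class. For every labeling $a,b,c,d$ of $M$, let $H^a_{cd}=G^a_b$.

First suppose that some low tie has at least $t$ alternatives in or below it. Then the relations $I_{ab}$ of Lemma~\ref{lem:core} exist, and the context without passive agents contradicts that lemma. This covers the case $t=2$.

Otherwise $t\ge3$, and for every $e\in J$ there is a relation $F_e\in\D$ that is indifferent on $M$, weakly prefers $M$ to $J$, and strictly prefers $M$ to $e$. If $t\ge4$, take a top class of size $t$ that contains $M$ but not $e$. If $t=3$, then no top class has size two and every low tie is a bottom class of size two. Since $\D\not\subseteq\D_3$, some class other than a bottom class has at least four elements. Place $M$ in this class and the only element of $J$ below it.

We use these relations to remove the elements of $J$ one by one. Call a context for $(M,J)$ \emph{good} for $J'\subseteq J$ if $(j,H^a_{cd},\{c,d\}\cup J')$ is secure for every active agent $j$ and every labeling of $M$. The context without passive agents is good for $J$.

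\medskip\noindent\emph{Claim. Let a context with at least $4|J|+8$ active agents be good for $J'$, and let all its passive agents have $M$ in their top class. For every $e_0\in J'$, fixing the reports of at most $4|J|+1$ further agents to $F_{e_0}$ yields a context that is good for $J'\setminus\{e_0\}$.}

Fix an active agent $h$. For all $a\in M$ and $e\in J$, Lemma~\ref{lem:push}(iii) provides an agent $k(a,e)$ who can push each element of $M\setminus\{a\}$ at the slot $(h,G^a_e,T^a_e)$. Let $B$ consist of $h$ and these agents. We show that the members of $B$ can serve as the new passive agents.

Take an active agent $j\notin B$ and a labeling of $M$. Let $S$ be the set of active agents outside $B\cup\{j\}$, and let $X=\{c,d\}\cup(J'\setminus\{e_0\})$. Consider a test profile $P$ for the slot $(j,G^a_b,T^a_b)$ in which all members of $B\cup S$ rank $a$ first, the members of $B$ rank $c$ first within $T^a_b$, and the members of $S$ rank $X$ last.

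We first show that $f(P)(M)=1$. Every alternative outside $M\cup J$ is Pareto-dominated by $a$. If some $e\in J$ had positive probability, then $S$ could push $e$ at the slot of $j$ by Lemma~\ref{lem:push}(i). Both $b$ and $e$ would then have positive probability in the following profile.
\begin{align*}
j\colon&G^a_b&
h\colon&G^a_e&
k(a,e)\colon&a,b,c,e,\dots&
\text{other active agents}\colon&a,e,c,b,\dots
\end{align*}
This is impossible because all agents accept exchanging $b,e$ for $a,c$.

Now let the members of $B$ switch from their reports in $P$ to $F_{e_0}$. This relation has an upper contour set that contains $M$ but not $e_0$. By Lemma~\ref{lem:sp}(i), $e_0$ receives probability zero. Since the old context is good for $J'$, the set $X$ has positive probability. As the members of $S$ rank $X$ last, Lemma~\ref{lem:sp}(i) shows that this remains true whatever they report. This proves the claim.

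\medskip
We apply the claim $|J|$ times. The condition on the passive agents is met each time: for $t\ge4$, every $F_e$ has $M$ in its top class, and for $t=3$, there is only one step. Since
\[
|J|(4|J|+1)+7\le(m-4)(4m-15)+7\le4m^2\le n,
\]
there are enough agents for every step, and at least seven stay active. The final context is good for the empty set. Viewed as a context for $(M,\emptyset)$, it contradicts Lemma~\ref{lem:core}, because any low tie now provides the relations $I_{ab}$.
\end{proof}

Under anonymity, a high tie at the top is enough for an impossibility.

\begin{lemma}\label{lem:anon}
Let $m\ge5$ and $n\ge12$. If a symmetric domain is not contained in $\D_1$, it has no anonymous admissible extension.
\end{lemma}

\begin{proof}
Suppose there is one, and let some top class have size $t$ with $2\le t\le m-2$. We use the context for $(A,\emptyset)$ without passive agents, and slots whose set is the top class. By anonymity, whether a set can push an alternative depends neither on who its members are nor on who holds the slot.

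Let $a,b,c,d$ be distinct and let $L$ be a set of $t-2$ further alternatives. Let agents $i$ and $j$ have top classes $\{b,d\}\cup L$ and $\{c,d\}\cup L$, with $a$ in their second class. We observe that
\begin{itemize}
\item[$(*)$] there are no disjoint sets $S,S'\subseteq N\setminus\{i,j\}$ such that $S$ can push $b$ at the slot of $i$ and $S'$ can push $c$ at the slot of $j$.
\end{itemize}
Otherwise, let $S$ report $a,b,d,c,\dots$ and let the remaining agents report $a,c,d,b,\dots$. Then $b$ and $c$ have positive probability, but all agents accept exchanging $b,c$ for $a,d$. If $t\ge3$, then $(*)$ contradicts Lemma~\ref{lem:push}(iii).

So let $t=2$. Fix $a$ and four other alternatives. For every pair $\{x,y\}$ of these four, fix a relation with top class $\{x,y\}$ and with $a$ in the second class. Let $s(x,y)$ be the smallest size of a set that can push $x$ at the corresponding slot. By Pareto dominance, the empty set can push neither alternative. Hence, by Lemma~\ref{lem:push}(ii), $s(x,y)$ is well defined and $s(x,y)+s(y,x)\le n$. Summing over the six pairs shows that the four alternatives can be labeled $b,c,d,e$ so that
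\[
s(b,d)+s(c,d)+s(e,d)\le\tfrac32n\le2(n-3).
\]
By $(*)$, any two of these three numbers add up to at least $n-1$. So each of them is at most $\frac n2+1\le n-3$.

Let three agents report the relations with top classes $\{b,d\}$, $\{c,d\}$, and $\{e,d\}$. By the above bounds, we can choose sets $S_b,S_c,S_e$ among the other $n-3$ agents such that $|S_x|=s(x,d)$ and no agent belongs to all three. Each of these $n-3$ agents reports a strict relation that begins with $a$, continues with those $x$ for which he belongs to $S_x$, and then lists $d$. Now $b$, $c$, and $e$ have positive probability. Every agent weakly prefers $d$ to one of them and $a$ to the other two. Taking $\varepsilon$ from each of $b,c,e$ and adding $\varepsilon$ to $d$ and $2\varepsilon$ to $a$ therefore yields a dominating lottery.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}, (i) implies (ii)]
Suppose that $f$ is an anonymous admissible extension to a domain $\D$ that is contained in neither $\mathcal U$ nor $\mathcal V$. By Lemma~\ref{lem:anon}, $\D\subseteq\D_1$. Since $\D\not\subseteq\mathcal U$, agents can \emph{veto} any alternative $y$, i.e., report the top class $A\setminus\{y\}$.

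\medskip\noindent\emph{Claim. Let $Y\subseteq A$ with $|A\setminus Y|\ge3$. If each element of $Y$ is vetoed by exactly one agent and all other agents have strict preferences, then $f$ agrees with $\rsd$.}

We use induction on $|Y|$; the case $Y=\emptyset$ holds by assumption. If the agent who vetoes $y$ breaks his tie, the probability of $y$ changes under neither rule. By induction, the difference $f-\rsd$ thus vanishes on $Y$. By Lemma~\ref{lem:sp}(i), swapping two adjacent alternatives in a strict relation only moves probability between these two, under either rule. If one of them belongs to $Y$, the difference therefore does not change. So we may assume that all strict agents rank $Y$ first, in a fixed order. On these profiles, both rules give $A\setminus Y$ the same constant probability. It is positive because the vetoing agents may move first under $\rsd$. Conditioned on $A\setminus Y$, both rules are anonymous, \emph{ex post} efficient, and strongly $\sd$-strategyproof SDSs for the strict agents. By Gibbard's theorem, both are $\rd$. This proves the claim.

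\medskip
Take a relation $Q\in\D$ with a high tie, and let $Y$ be the set of alternatives above this tie. Then $M=A\setminus Y$ has at least four elements. Let $|Y|$ agents veto the elements of $Y$, one each. This is a context for $(M,\emptyset)$.

First suppose that $|M|\ge5$. Restrict the active agents to strict relations that begin with $Y$ in a fixed order and to the relations obtained from $Q$ by permuting $M$. By Lemma~\ref{lem:sp}(i) and the claim, $M$ has constant positive probability on these profiles. Conditioning on $M$ yields an anonymous and strongly $\sd$-strategyproof extension of $\rd$ to a symmetric domain over $M$. It is $\sd$-efficient because the passive agents are indifferent on $M$. In this domain, some top class is a high tie, and there are at least $n-(m-5)\ge12$ agents. This contradicts Lemma~\ref{lem:anon}.

Now suppose that $|M|=4$, so that the tie has two elements. Since $|Y|=m-4\ge2$, the tie is also low, which provides the relations $I_{ab}$ of Lemma~\ref{lem:core}. Obtain $H^a_{cd}$ from $Q$ by permuting $M$ so that the tie is $\{c,d\}$ and $a\pref b$. The slot $(i,H^a_{cd},\{c,d\})$ is secure. Indeed, by Lemma~\ref{lem:sp}(i), the probability of $\{c,d\}$ does not increase if the other active agents switch to strict relations that rank $\{c,d\}$ last and $i$ breaks his ties. By the claim, the outcome is then that of $\rsd$, which selects $c$ or $d$ when the vetoing agents move first and $i$ moves next. Since more than seven agents are active, this contradicts Lemma~\ref{lem:core}.
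\end{proof}

The proof of Theorem~\ref{thm:main} only uses that every agent is drawn with positive probability, so the theorem holds for all weighted random dictatorships with positive weights. It also shows that seven agents suffice if the domain admits two-way ties at the top. We have not tried to optimize the other bounds on $n$. Whether the necessity parts remain true for the weak notion of $\sd$-strategyproofness used by \citet{BBS16} is left open.

\begin{thebibliography}{9}

\bibitem[Aziz et~al.(2018)]{ABBB18}
H.~Aziz, F.~Brandl, F.~Brandt, and M.~Brill.
On the tradeoff between efficiency and strategyproofness.
\emph{Games and Economic Behavior}, 110:1--18, 2018.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem[Brandl et~al.(2016)]{BBS16}
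F.~Brandl, F.~Brandt, and W.~Suksompong.
The impossibility of extending random dictatorship to weak preferences.
\emph{Economics Letters}, 141:44--47, 2016.

\bibitem[Brandl et~al.(2018)]{BBEG18}
F.~Brandl, F.~Brandt, M.~Eberl, and C.~Geist.
Proving the incompatibility of efficiency and strategyproofness via SMT solving.
\emph{Journal of the ACM}, 65(2), 2018.

\bibitem[Brandl et~al.(2021)]{BBPS21}
F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker.
Distribution rules under dichotomous preferences: Two out of three ain't bad.
In \emph{Proceedings of the 22nd ACM Conference on Economics and Computation}, 2021.

\bibitem[Brandt(2027)]{Bra27}
F.~Brandt.
The power of small coalitions in efficient and strategyproof social choice.
arXiv:2612.47219, 2027.

\bibitem[Brandt and Lederer(2025)]{BL25}
F.~Brandt and P.~Lederer.
Weak strategyproofness in randomized social choice.
In \emph{Proceedings of the 39th AAAI Conference on Artificial Intelligence}, 2025.

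\bibitem[Echenique et~al.(2022)]{ERS22}
F.~Echenique, J.~Root, and F.~Sandomirskiy.
Efficiency in random resource allocation and social choice.
arXiv:2203.06353, 2022.

\bibitem[Gibbard(1977)]{Gib77}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45(3):665--681, 1977.

\end{thebibliography}

\end{document}
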